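# A Short Convergence Proof for Monotone Splitting SQP Algorithms for Two-block Nonconvex Problems with General Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jian, Ma, Xu and Han proved that every accumulation point of their monotone splitting sequential quadratic programming (SQP) algorithm yields a KKT point, and that the subproblem multipliers converge along a subsequence. We give a short direct proof under the same assumption. First, the three subproblems are merged into one variational inequality. Second, the last rejected Armijo trial gives a single estimate that forces the search direction to zero. Third, the bound multipliers are identified as the positive and negative parts of one convergent vector. The proof needs no boundedness lemma, no argument by contradiction and no extraction of further subsequences, and it also covers general closed convex sets. As an application, we show that boundedness of the multipliers can be replaced by a lower bound on the merit values.

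## 1 Introduction

Consider the two-block problem with general linear constraints

$$
\min\{f(x)+\theta(y)\mid Ax+By=b,\ \ r\le Cx+Dy\le s,\ \ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1}
$$

where $f:\mathbb R^{n_1}\to\mathbb R$ and $\theta:\mathbb R^{n_2}\to\mathbb R$ are continuously differentiable and possibly nonconvex, and $\mathcal X,\mathcal Y$ are nonempty closed convex sets.

The alternating direction method of multipliers [4] exploits this kind of separability by minimizing an augmented Lagrangian function (ALF) one block at a time. Splitting SQP methods [5, 6, 7] instead decompose a quadratic programming (QP) model and perform an Armijo line search [1] on the ALF. They also move the multiplier in a descent direction of the ALF, an update studied further by Sun and Sun [9].

For problem (1), Jian, Ma, Xu and Han [6] introduced the GLC-S-SQP algorithms A (for boxes) and B (for closed convex sets). Their main result [6, Theorem 1] is the global convergence of algorithm A. They first bound the directions, the next iterates and six families of multipliers [6, Lemma 3], and extract convergent subsequences. They then exclude a nonzero limiting direction by contradiction, using a uniform lower bound on the step sizes, and obtain feasibility from the convergence of the shifted subsequence [6, Lemma 4]. For algorithm B, the descent property is derived again with normal cones.

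Related arguments are known for minimization without a multiplier update. Bertsekas [2, Sections 1.2 and 2.2] and Bonettini et al. [3, Proposition 4.1 and Theorem 4.1] use bounded directions, compactness and contradiction. Tseng and Yun [10, Theorem 1] avoid bounding the directions by normalizing them inside a contradiction argument.

Applying the mean value theorem to a rejected trial step is classical [2]. The form we use, a gradient difference followed by the Cauchy–Schwarz inequality, appears in Kanzow and Mehlitz [8, proof of Proposition 3.5]. They backtrack on a proximal parameter, so they need further arguments to locate the rejected point and compare it with the accepted one. Here both points lie on one ray, and these arguments are unnecessary.

The algorithms and the descent inequalities (6) and (15) below are due to [6]; we reprove everything that we use. Our proof has the following features.

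(i) One variational inequality gives both descent and limiting stationarity, for boxes and for convex sets alike.

(ii) The direction is estimated directly from the step actually taken, in (16). This replaces the boundedness lemma, the compactness argument and the step-size bound.

(iii) Feasibility is obtained along the whole sequence, so no shifted subsequence is needed.

(iv) The bound multipliers have explicit formulas. They therefore converge along every subsequence on which the iterates converge.

Section 2 recalls the algorithm, and Section 3 proves the main theorem. Section 4 treats convex sets. Section 5 gives an application, on which the earlier sections do not depend, and Section 6 concludes.

**Notation.** We write $(x,y,\dots)$ for stacked column vectors and $\|d\|_H^2=d^\top Hd$. The vectors $\pi^+=\max\{\pi,0\}$ and $\pi^-=\max\{-\pi,0\}$ are defined componentwise. The relation $0\le\alpha\perp a\ge0$ means that $\alpha,a\ge0$ and that $\alpha_i=0$ whenever $a_i>0$, including $a_i=+\infty$. The symbols $\succ$ and $\succeq$ refer to the usual order on symmetric matrices.

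## 2 Motivation and algorithm

In Sections 2 and 3, $\mathcal X$ and $\mathcal Y$ are boxes. As in [6], bounds may be infinite, and each lower bound in $\mathcal X$, $\mathcal Y$ and $[r,s]$ is strictly less than the corresponding upper bound.

Introduce a slack variable $z$ and put $u=(x,y,z)$,

$$
M=(E\ \ F\ \ G)=\begin{pmatrix}A&B&0\\ C&D&-I\end{pmatrix},\qquad h(u)=Mu-(b,0),\qquad \Omega=\mathcal X\times\mathcal Y\times[r,s].
$$

The constraints of (1) become $h(u)=0$ and $u\in\Omega$. With $\beta>0$, $\lambda=(\lambda^e,\lambda^{ie})$ and $w=(u,\lambda)$, the ALF is

$$
\mathcal L_\beta(w)=\varphi(u)-\lambda^\top h(u),\qquad \varphi(u):=f(x)+\theta(y)+\tfrac\beta2\|h(u)\|^2.\tag{2}
$$

Given $w_k$ with $u_k\in\Omega$ and symmetric matrices $H_k^x,H_k^y$, the method solves the three subproblems

$$
\begin{aligned}
&\min_{x\in\mathcal X}\ \nabla f(x_k)^\top(x-x_k)+\tfrac12\|x-x_k\|^2_{H_k^x}+\tfrac\beta2\|h(x,y_k,z_k)-\lambda_k/\beta\|^2,\\
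&\min_{y\in\mathcal Y}\ \nabla\theta(y_k)^\top(y-y_k)+\tfrac12\|y-y_k\|^2_{H_k^y}+\tfrac\beta2\|h(x_k,y,z_k)-\lambda_k/\beta\|^2,\\
&\min_{z\in[r,s]}\ \tfrac\beta2\|h(x_k,y_k,z)-\lambda_k/\beta\|^2.
\end{aligned}\tag{3}
$$

Expand the squares and use $G^\top G=I$. Up to a constant, the three objectives sum to $g_k^\top(u-u_k)+\frac12\|u-u_k\|^2_{H_k}$, where

$$
g_k=\nabla_u\mathcal L_\beta(w_k),\qquad H_k=\operatorname{diag}(H_k^x+\beta E^\top E,\ H_k^y+\beta F^\top F,\ \beta I).\tag{4}
$$

The algorithm keeps $H_k\succ0$, so the solutions of (3) form the unique minimizer $\tilde u_{k+1}$ of this quadratic over $\Omega$. With $d_k=\tilde u_{k+1}-u_k$, its first-order condition is

$$
\pi_k^\top(v-\tilde u_{k+1})\ge0\quad\forall\,v\in\Omega,\qquad\text{where }\ \pi_k:=g_k+H_kd_k.\tag{5}
$$

Taking $v=u_k$ gives

$$
g_k^\top d_k\le-\|d_k\|^2_{H_k}.\tag{6}
$$

To describe the multipliers, write $\Omega=[\underline u,\overline u]$ and consider the following system in $\alpha=(\alpha^x,\alpha^y,\alpha^z)$ and $\gamma=(\gamma^x,\gamma^y,\gamma^z)$:

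$$
\pi=\alpha-\gamma,\qquad 0\le\alpha\perp(u-\underline u)\ge0,\qquad 0\le\gamma\perp(\overline u-u)\ge0.\tag{7}
$$

For $(u,\pi)=(\tilde u_{k+1},\pi_k)$, these are the KKT conditions of (3), and they define the subproblem multipliers $(\alpha_k,\gamma_k)$.

A tuple $(x,y,\lambda^e,\alpha,\gamma)$ is a *primal-dual solution* of (1), and $(x,y)$ is a *KKT point*, if $Ax+By=b$, the two complementarity conditions in (7) hold at $u=(x,y,Cx+Dy)$, and

$$
\begin{aligned}
\nabla f(x)-A^\top\lambda^e+C^\top(\gamma^z-\alpha^z)+\gamma^x-\alpha^x&=0,\\
\nabla\theta(y)-B^\top\lambda^e+D^\top(\gamma^z-\alpha^z)+\gamma^y-\alpha^y&=0.
\end{aligned}\tag{8}
$$

We shall work with the more compact condition

$$
u\in\Omega,\qquad h(u)=0,\qquad\nabla_u\mathcal L_\beta(w)^\top(v-u)\ge0\quad\forall\,v\in\Omega.\tag{9}
$$

**Lemma 1.** (i) *Let $u$ belong to a box $[\underline u,\overline u]$ with $\underline u_i<\overline u_i$ for all $i$. System (7) is solvable if and only if $\pi^\top(v-u)\ge0$ for all $v$ in the box. Its only solution is then $(\alpha,\gamma)=(\pi^+,\pi^-)$.*

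(ii) *If $w$ satisfies (9) and $\pi=\nabla_u\mathcal L_\beta(w)$, then $(x,y,\lambda^e,\pi^+,\pi^-)$ is a primal-dual solution of (1).*

**Proof.** (i) No coordinate of $u$ equals both of its bounds. Hence (7) forces $\alpha_i\gamma_i=0$ for all $i$, and so $(\alpha,\gamma)=(\pi^+,\pi^-)$. This pair solves (7) exactly when $u_i=\underline u_i$ for $\pi_i>0$ and $u_i=\overline u_i$ for $\pi_i<0$. That is the condition for $u$ to minimize $v\mapsto\pi^\top v$ over the box.

(ii) Since $h(u)=0$, we have $Ax+By=b$, $z=Cx+Dy$ and

$$
\nabla_u\mathcal L_\beta(w)=\big(\nabla f(x)-A^\top\lambda^e-C^\top\lambda^{ie},\ \ \nabla\theta(y)-B^\top\lambda^e-D^\top\lambda^{ie},\ \ \lambda^{ie}\big).\tag{10}
$$

By (i), $(\alpha,\gamma)=(\pi^+,\pi^-)$ solves (7). The last block of $\pi=\alpha-\gamma$ reads $\lambda^{ie}=\alpha^z-\gamma^z$. Substituting this into the first two blocks gives (8). $\square$

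In this notation, the method of [6] takes the following form.

**GLC-S-SQP algorithm A**

**Step 0.** Fix $\rho,\sigma\in(0,1)$, $\beta,\xi>0$ and $w_0$ with $u_0\in\Omega$. Put $k=0$.

**Step 1.** Choose symmetric $H_k^x,H_k^y$ with $H_k\succ0$, and solve (3) for $\tilde u_{k+1}$.

**Step 2.** Put $d_k=\tilde u_{k+1}-u_k$. Stop if $d_k=0$ and $h(u_k)=0$.

**Step 3.** Let $t_k$ be the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ such that

$$
\psi_k(t):=\mathcal L_\beta(u_k+td_k,\lambda_k)-\mathcal L_\beta(u_k,\lambda_k)+\rho t\|d_k\|_{H_k}^2\le0.\tag{11}
$$

**Step 4.** Put

$$
u_{k+1}=u_k+t_kd_k,\qquad\lambda_{k+1}=\lambda_k+\xi h(u_{k+1}).\tag{12}
$$

Increase $k$ by one and return to Step 1.

**Remark 1.** By (6),

$$
\psi_k(0)=0,\qquad\psi_k'(0)\le-(1-\rho)\|d_k\|^2_{H_k}.\tag{13}
$$

Thus the line search is finite if $d_k\ne0$, and $t_k=1$ if $d_k=0$. Convexity keeps every $u_k$ in $\Omega$. If the algorithm stops, then (5) shows that $w_k$ satisfies (9), so $(x_k,y_k)$ is a KKT point.

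## 3 Convergence analysis

From now on the sequence $\{w_k\}$ is infinite. We use the assumption of [6].

**Assumption 1.** Whenever a subsequence $\{w_k\}_{\mathcal K}$ is bounded, the matrices $H_k^x,H_k^y$ are bounded on $\mathcal K$, and $H_k^x+\beta E^\top E$ and $H_k^y+\beta F^\top F$ are uniformly positive definite on $\mathcal K$.

By (4), this says that for each such $\mathcal K$ there are $\eta,\mu>0$ with

$$
\eta I\preceq H_k\preceq\mu I\qquad\forall\,k\in\mathcal K.\tag{14}
$$

By (2), the multiplier update in (12) lowers the ALF by exactly $\xi\|h(u_{k+1})\|^2$. Together with (11), this gives

$$
\mathcal L_\beta(w_k)-\mathcal L_\beta(w_{k+1})\ge\rho t_k\|d_k\|^2_{H_k}+\xi\|h(u_{k+1})\|^2\qquad\forall\,k\ge0.\tag{15}
$$

**Lemma 2.** *Let $\{\mathcal L_\beta(w_k)\}$ be bounded below, and let $u_k\to u_*$ along an index set $\mathcal K$ on which (14) holds. Then $h(u_*)=0$, and $d_k\to0$ along $\mathcal K$.*

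**Proof.** The values $\mathcal L_\beta(w_k)$ decrease to a finite limit, so both terms on the right of (15) tend to zero along the whole sequence. Hence $h(u_*)=0$. Also $t_kd_k\to0$ along $\mathcal K$, because $t_k\le1$ gives $\eta\|t_kd_k\|^2\le t_k\|d_k\|^2_{H_k}$ there.

Let $k\in\mathcal K$. If $t_k=1$, put $\tau_k=0$. If $t_k<1$, the trial $t_k/\sigma$ was rejected, so $\psi_k(t_k/\sigma)>0=\psi_k(0)$. The mean value theorem then gives $\tau_k\in(0,t_k/\sigma)$ with $\psi_k'(\tau_k)>0$. By (13), (14) and the fact that $h$ is affine,

$$
(1-\rho)\eta\|d_k\|^2<\psi_k'(\tau_k)-\psi_k'(0)=\big(\nabla\varphi(u_k+\tau_kd_k)-\nabla\varphi(u_k)\big)^\top d_k.
$$

In both cases, therefore,

$$
\|d_k\|\le\|t_kd_k\|+\frac{\|\nabla\varphi(u_k+\tau_kd_k)-\nabla\varphi(u_k)\|}{(1-\rho)\eta}.\tag{16}
$$

Indeed, the first term suffices when $t_k=1$, and the second suffices when $t_k<1$, by the Cauchy–Schwarz inequality. Since $\|\tau_kd_k\|\le\|t_kd_k\|/\sigma$, both arguments of $\nabla\varphi$ in (16) tend to $u_*$ along $\mathcal K$. By continuity of $\nabla\varphi$, the right side of (16) tends to zero. $\square$

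We can now prove [6, Theorem 1], with the subsequence and the limiting multipliers made explicit.

**Theorem 1.** *Under Assumption 1, let $w_*=(x_*,y_*,z_*,\lambda_*^e,\lambda_*^{ie})$ be an accumulation point of the sequence generated by algorithm A. Let $\mathcal K$ be any index set along which $w_k\to w_*$, and put $g_*=\nabla_u\mathcal L_\beta(w_*)$. Then*

$$
(x_k,y_k,\lambda_k^e,\alpha_k,\gamma_k)\to(x_*,y_*,\lambda_*^e,g_*^+,g_*^-)\qquad\text{along }\mathcal K,
$$

*and this limit is a primal-dual solution of (1). In particular, $(x_*,y_*)$ is a KKT point of (1).*

**Proof.** The sequence $\{\mathcal L_\beta(w_k)\}$ is nonincreasing and tends to $\mathcal L_\beta(w_*)$ along $\mathcal K$, so it is bounded below. Assumption 1 gives (14) on $\mathcal K$. By Lemma 2, $h(u_*)=0$ and $d_k\to0$ along $\mathcal K$. Hence

$$
\tilde u_{k+1}=u_k+d_k\to u_*\in\Omega,\qquad\pi_k=g_k+H_kd_k\to g_*\qquad\text{along }\mathcal K.
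$$

Passing to the limit in (5) shows that $w_*$ satisfies (9).

By Lemma 1(i), $(\alpha_k,\gamma_k)=(\pi_k^+,\pi_k^-)\to(g_*^+,g_*^-)$ along $\mathcal K$. By Lemma 1(ii), the limiting tuple is a primal-dual solution. $\square$

## 4 An extension to closed convex sets

Now let $\mathcal X$ and $\mathcal Y$ be arbitrary nonempty closed convex sets. The **GLC-S-SQP algorithm B** of [6] consists of Steps 0–4 with these sets in (3).

Write $N_{\mathcal X}(x)=\{\nu\mid\nu^\top(x'-x)\le0\ \ \forall\,x'\in\mathcal X\}$ for the normal cone, and similarly for $\mathcal Y$. A point $(x,y)\in\mathcal X\times\mathcal Y$ is *stationary* for (1) if $Ax+By=b$ and there are $\lambda^e,\alpha^z,\gamma^z$ such that

$$
\begin{gathered}
0\in\nabla f(x)-A^\top\lambda^e+C^\top(\gamma^z-\alpha^z)+N_{\mathcal X}(x),\\
0\in\nabla\theta(y)-B^\top\lambda^e+D^\top(\gamma^z-\alpha^z)+N_{\mathcal Y}(y),\\
0\le\alpha^z\perp(Cx+Dy-r)\ge0,\qquad0\le\gamma^z\perp(s-Cx-Dy)\ge0.
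\end{gathered}\tag{17}
$$

The next statement is [6, Theorem 2].

**Theorem 2.** *Under Assumption 1, if $w_*$ is an accumulation point of the sequence generated by algorithm B, then $(x_*,y_*)$ is stationary for (1).*

**Proof.** Relations (5), (6), (13) and (15), Lemma 2 and the first paragraph of the proof of Theorem 1 use only that $\Omega$ is closed and convex. Thus $w_*$ satisfies (9). In particular, $Ax_*+By_*=b$ and $z_*=Cx_*+Dy_*$.

Now use (10) and vary one block of $v$ at a time in (9). For the $z$-block, Lemma 1(i) applied to $[r,s]$ gives $\lambda_*^{ie}=\alpha^z-\gamma^z$ and the last line of (17). The $x$- and $y$-blocks then give the two inclusions. $\square$

## 5 An application: boundedness of the multipliers

Theorems 1 and 2 concern accumulation points of $(u_k,\lambda_k)$, so they presuppose a bounded subsequence of multipliers. Lemma 2 does not, because $\lambda_k$ cancels from $\psi_k'(\tau_k)-\psi_k'(0)$.

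For a related dual descent method, Sun and Sun [9] derive a bounded dual subsequence from a regularity condition and deduce a lower bound on the ALF. Lemma 2 lets us pass from the lower bound to bounded multipliers, with no constraint qualification.

**Theorem 3.** *For algorithm A or B, let $\{\mathcal L_\beta(w_k)\}$ be bounded below, and let $u_k\to u_*$ along an index set $\mathcal K$ on which (14) holds. Then $\{\lambda_k\}_{\mathcal K}$ is bounded, and $(x_*,y_*)$ is stationary for (1).*

**Proof.** By Lemma 2, $h(u_*)=0$ and $\tilde u_{k+1}\to u_*$ along $\mathcal K$. Moreover, $\pi_k+M^\top\lambda_k=\nabla\varphi(u_k)+H_kd_k$ is bounded on $\mathcal K$.

Suppose that $\{\lambda_k\}_{\mathcal K}$ is unbounded. Along some $\mathcal K'\subseteq\mathcal K$ we then have $\|\lambda_k\|\to\infty$ and $\lambda_k/\|\lambda_k\|\to\nu$, with $\|\nu\|=1$. Dividing (5) by $\|\lambda_k\|$ and taking the limit gives

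$$
\nu^\top h(v)=\nu^\top M(v-u_*)\le0\qquad\forall\,v\in\Omega.
$$

Every primal iterate lies in $\Omega$, so (12) yields $\nu^\top\lambda_k\le\nu^\top\lambda_0$ for all $k$. Dividing by $\|\lambda_k\|$ and taking the limit along $\mathcal K'$ gives $1\le0$, which is impossible.

Hence $\{\lambda_k\}_{\mathcal K}$ is bounded, and $\{w_k\}_{\mathcal K}$ has a convergent subsequence. The proof of Theorem 2 applies to it, since that proof uses Assumption 1 only through (14) on the convergent subsequence. $\square$

In particular, suppose that $\Omega$ is compact, as in the economic dispatch model of [6], and that (14) holds for all $k$. Then either $\mathcal L_\beta(w_k)\to-\infty$, or $\{w_k\}$ is bounded and every accumulation point of $\{(x_k,y_k)\}$ is stationary.

**Remark 2.** The lower bound in Theorem 3 cannot be dropped. Take scalar blocks with $f=\theta=0$, $A=1$, $B=C=D=b=0$, $\Omega=[-1,1]^3$ and $H_k^x=H_k^y=1$. Start from $u_0=(1,0,0)$ and $\lambda_0=(\beta,0)$. By induction, $\lambda_k=(\beta+k\xi,0)$, $g_k=(-k\xi,0,0)$ and $d_k=0$. The primal iterates therefore stay at the infeasible point $u_0$.

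## 6 Conclusions

Both convergence theorems of [6] follow from the variational inequality (5), the decrease (15) and the estimate (16). The same estimate shows that a lower bound on the merit values can replace boundedness of the multipliers. We leave two questions open.

(i) Which verifiable conditions on the data and the starting point keep the merit values bounded below?

(ii) Does Theorem 3 have an analogue for nonlinear equality constraints, where the multiplier no longer cancels in (16)?
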